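# Annealing in variational inference can cause mode collapse: A trap for Gaussian mixtures of any size

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealing is a standard remedy for mode collapse in variational inference, and its analysis on bimodal targets suggests that it fails only when it is too cold or too fast. We prove that annealing can itself be the cause of collapse. We add to a bimodal Gaussian mixture a fixed number of decoy modes, with the same covariance and arbitrarily small total mass. We then train a $K$-component Gaussian mixture by spherical gradient flow from a random initialization. Without annealing, the student finds every mode over an exponentially wide range of $K$. Under every schedule that starts hot and slowly enough, all $K$ components are captured by the decoys, with probability $1-Ce^{-cK}$. A single target defeats all large $K$. The mechanism is a pinning force, which arises because a tempered mixture has sharper valleys than the corresponding mixture of widened Gaussians.

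## 1 Introduction

Variational inference (VI) approximates a target $\pi$ by minimizing the reverse Kullback–Leibler divergence $\mathcal D_{\rm KL}(q\|\pi)$ over a tractable family. When $\pi$ is multimodal, the optimization often settles on a subset of the modes. A common defence against this mode collapse is to fit the tempered density $\pi^\beta$ with $\beta\ll1$, and then raise $\beta$ to one (Wu et al., 2019; LeMinh et al., 2025).

Fogliani et al. (2026) explained why this works for a bimodal Gaussian target and a two-component student. At high temperature the student means repel each other and align with opposite modes. The resulting estimate of the collapse probability vanishes with the annealing rate. This supports a simple rule: start hot and cool slowly (see also Gabrié, 2026).

In that analysis, the high-temperature phase selects where the student goes, and it does so almost without regard to the weights of the modes. With two modes there is only one configuration to select. With more, the selection could be wrong. *Can annealing lose modes that plain VI would have found, however slow the cooling and however large the student?*

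We show that it can. Our **main contributions** are:

- We construct an arbitrarily small total-variation perturbation of the bimodal target on which slow annealing loses both main modes. The failure probability tends to one as the number of components grows, with the target held fixed. Plain VI finds all the modes of the same target.
- We identify the force responsible and give an exact formula for it. It pins the components to occupied modes, with a strength that does not decay with their number.
- We follow the dynamics rigorously from the random initialization to the end of cooling. After the initial hot phase, the result holds for all monotone schedules at once, so no tuning of the remaining schedule repairs it.

**Related works.** The closest works are Soletskyi et al. (2024), who introduced the spherical model of mode collapse, and Fogliani et al. (2026), who added annealing and the variance dynamics. Both analyse two components and two modes. Larger mixtures are known to help in other respects. They reduce the approximation error of VI (Huix et al., 2024), and they make gradient EM globally convergent on well-separated mixtures (Zhou et al., 2025).

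Tempering has known limitations in Monte Carlo. It can mix slowly across first-order transitions or between modes of different widths (Bhatnagar and Randall, 2004; Woodard et al., 2009). It also need not accelerate Langevin or Fisher–Rao dynamics (Chehab et al., 2024; Crucinio and Pathiraja, 2026). Our target is of the kind that is favourable to Monte Carlo: a Gaussian mixture with a common covariance. For such targets simulated tempering runs in polynomial time when the weights are bounded below (Ge et al., 2018).

We borrow several ideas. Mixture VI is viewed as a flow of the mixing measure, as in Lambert et al. (2022). Coinciding components that split during cooling go back to Rose et al. (1990). The stability of overparameterized particle systems is read from the first variation of the loss, as in Chizat (2022). Lemma 4 is a variant of the saddle-avoidance principle (Lee et al., 2019).

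## 2 Setup and main results

### 2.1 Annealed VI with a $K$-component student

The student and the loss are

$$q=\frac1K\sum_{i=1}^K\mathcal N(\mu_i,\sigma^2I_d),\qquad \mathcal L=\beta^{-1}\mathcal D_{\rm KL}\big(q\,\|\,\pi^\beta/\mathcal Z_\beta\big).$$

The means lie on the sphere of radius $R$ and are initially independent and uniform. The dynamics are

$$\dot\mu_i=-K\,\nabla^{\mathbb S}_{\mu_i}\mathcal L,\qquad \dot\sigma=-\Big(\sigma-\frac1{\beta\sigma}\Big),\qquad \sigma^2(0)=\frac1{\beta_0}. \tag{2.1}$$

This is the model of Fogliani et al. (2026), with $K$ components and time sped up by $K$. Like them, we take the high-dimensional limit of the variance flow as part of the model.

A *schedule* is any nondecreasing function $\beta:[0,\infty)\to(0,1]$ with $\beta(0)=\beta_0$. An example is the exponential schedule $\beta(t)=\min(\beta_0e^{\kappa t},1)$, which reaches one at time $t_0=\kappa^{-1}\log(1/\beta_0)$. Under any schedule, $\sigma$ is nonincreasing and $1/\beta\le\sigma^2\le1/\beta_0$. We use nothing else about $\sigma$.

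### 2.2 A bimodal target with decoys

Let $n>64$ be a large absolute constant, and let $d>n$. Write $x=(u,y,z)\in\mathbb R^n\times\mathbb R\times\mathbb R^{d-n-1}$ and $x^\perp=(0,y,z)$. Let $e_*$ be the unit vector along $y$. Let $\omega$ be the uniform measure on the vertices of the cube

$$\mathcal V=\{\pm n^{-1/2}\}^n\times\{0\}.$$

The target is $\pi=\int\mathcal N(Ra,I_d)\,\nu(da)$, where

$$\nu=(1-\eta)\big(w_*\delta_{e_*}+(1-w_*)\delta_{-e_*}\big)+\eta\,\omega,\qquad \eta=\eta_0e^{-\ell R^2}. \tag{2.2}$$

Here $w_*,\eta_0\in(0,1)$ and $\ell\in[0,1/10]$ are arbitrary. We call $\pm e_*$ the *main modes* and the points of $\mathcal V$ the *decoys*. The total decoy mass can be a fixed constant ($\ell=0$) or exponentially small.

Component $i$ *sits on* the mode $a$ if $|\mu_i/R-a|\le 1/(4n)$.

Set $\ell_a=0$ for the main modes and $\ell_a=\ell$ for the decoys. The cell of $a$ with margin $\xi$ is

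$$\mathcal C_a(\xi)=\{x:\ |x|=1,\ \Gamma_{aa'}(x)\ge\xi\ \text{ for all modes }a'\ne a\},\qquad \Gamma_{aa'}(x)=(a-a')\cdot x-\ell_a+\ell_{a'}.$$

If component $i$ sits on $a$, then $\mu_i/R\in\mathcal C_a(1/n)$. Let ${\rm vol}_a>0$ be the uniform probability of $\mathcal C_a(0)$.

### 2.3 Main results

We parameterize the initial temperature by $r_0=R\sqrt{\beta_0}$. The positive constants $c,C,R_0$ may depend on $d,w_*,\eta_0,\ell,r_0$. They never depend on $R$, on $K$, or otherwise on the schedule.

**Theorem 1 (no annealing).** *Let $\beta\equiv1$, $\varepsilon>0$, $R\ge R_0(\varepsilon)$ and $K\le e^{cR^2}$. With probability at least $1-Ce^{-K\varepsilon^2/2}$, every mode $a$ has at least $({\rm vol}_a-\varepsilon)K$ components sitting on it at all times $t\ge 2\log(16n)$. If $\ell>0$, then ${\rm vol}_{\pm e_*}\ge\frac12-\frac{n}{2d\ell^2}$.*

Plain VI therefore finds every mode. For $\ell>0$ and large $d$, it puts almost half of the components on each main mode.

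**Theorem 2 (annealing).** *There is an absolute constant $r_*>0$ with the following property. Let $r_0\le r_*$, $R\ge R_0$ and $K\ge1$. With probability at least $1-Ce^{-cK}$ over the initial means, there is a finite $\tau>1$ such that the following holds for every schedule with $\beta(\tau)\le(1+1/\tau)\beta_0$.*

1. *Let $t_1=\inf\{t:\beta(t)\ge2\beta_0\}$ and $t_2=\inf\{t:\beta(t)\ge1/2\}$. Every component sits on a decoy at all times $\tau\le t\le t_2+e^{cR^2}t_1$.*
2. *If $K\le e^{cR^2}$, every component sits on a decoy at all times $t\ge\tau$.*

The exponential schedule qualifies when $\kappa\le1/(2\tau^2)$. It has $t_1=t_0-t_2=\kappa^{-1}\log2$, so the interval in part 1 contains $t_0$. Hence, for one fixed target,

$$\lim_{K\to\infty}\ \liminf_{\kappa\to0}\ \mathbb P\big(\text{all components sit on decoys at time }t_0\big)=1. \tag{2.3}$$

On this event the student gives mass $O(e^{-cR^2})$ to the region $\{|y|>R/2\}$, which has target mass $1-\eta-O(e^{-cR^2})$.

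**Remark 1.** The main modes do not become negligible under tempering. Subadditivity of $t\mapsto t^\beta$ gives, at every temperature,

$$\frac{\pi^\beta}{\mathcal Z_\beta}\ \ge\ \frac{\nu(\{\pm e_*\})}{2^n+2}\,\mathcal N(\pm Re_*,\beta^{-1}I_d),$$

separately for each choice of sign. This is the comparison behind the guarantee of Ge et al. (2018). Theorem 2 applies when $K$ is arbitrarily large compared with the inverse of this weight.

## 3 Analysis of the dynamics

### 3.1 An effective potential

Put

$$x_i=\frac{\mu_i}R,\qquad \rho=\frac1K\sum_i\delta_{x_i},\qquad r=\frac R\sigma\in[r_0,R],\qquad \gamma=\frac1{\beta\sigma^2}\in(0,1].$$

Let $Z\sim\mathcal N(0,I_d)$. For a probability measure $\rho$ on the unit sphere, define on $\mathbb R^d$

$$\Phi_{\rho,J}(x)=\frac1J\,\mathbb E\log\int e^{Ja\cdot(x+Z/r)}\rho(da),\qquad G_\rho=\Phi_{\rho,r^2},\qquad H=\Phi_{\nu,R^2},\qquad \Psi_\rho=\gamma G_\rho-H.$$

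Let $\phi$ denote the standard Gaussian density, and let $q_\rho=\int\phi(\cdot-ra)\rho(da)$ be the student in units of $\sigma$. Then

$$\log(q_\rho/\phi)(\zeta)=\log\int e^{ra\cdot\zeta}\rho(da)-r^2/2,$$

and $\pi$ has the analogous form. The second moment of $q_\rho$ does not depend on $\rho$. Hence, up to a term independent of $\rho$,

$$\mathcal L=R^2\mathcal F(\rho),\qquad \mathcal F(\rho)=\int\Psi_\rho\,d\rho.$$

The same formula gives

$$\mathcal F(\rho')-\mathcal F(\rho)=\int\Psi_\rho\,d(\rho'-\rho)+\gamma r^{-2}\mathcal D_{\rm KL}(q_{\rho'}\|q_\rho). \tag{3.1}$$

Write $\operatorname{grad}$ and $\operatorname{Hess}$ for spherical derivatives, so that $\operatorname{Hess}\Psi=\nabla^2\Psi-(x\cdot\nabla\Psi)I$ on the tangent space. By (3.1), the means follow $\dot x_i=-\operatorname{grad}\Psi_\rho(x_i)$. This is the gradient flow of $K\mathcal F$ in $\mathbf x=(x_1,\dots,x_K)$. Its Hessian is

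$$\mathcal H=\bigoplus_i\operatorname{Hess}\Psi_\rho(x_i)+\mathcal I,\qquad \mathcal I[h,h]=\frac\gamma K\int\frac{\big(\sum_ih_i\cdot\nabla\phi(\zeta-rx_i)\big)^2}{q_\rho(\zeta)}\,d\zeta\ \ge0. \tag{3.2}$$

A configuration is thus stable, whatever $K$ is, if each component lies at a nondegenerate minimum of $\Psi_\rho$.

### 3.2 The pinning force

Set

$$b=\frac r{\sqrt n},\qquad Q=\frac b{1+b^2}\,e^{-b^2/2}.$$

For a student spread evenly over the decoys, split the potential as

$$\Psi_\omega=\Psi^0-W,\qquad \Psi^0=\gamma G_\omega-\Phi_{\omega,R^2},\qquad W=H-\Phi_{\omega,R^2}.$$

The term $W$ is the attraction of the main modes. The term $\Psi^0$ compares the student with the tempered decoys. If the target were annealed by Gaussian convolution, $R^2$ would be replaced by $r^2$, and $\Psi^0$ would vanish at $\gamma=1$.

Under tempering it does not vanish. The target keeps sharp valleys between neighbouring decoys, which the student cannot reproduce, and $\Psi^0$ pushes the components away from them. This force decays like $e^{-r^2/(2n)}$. The main modes are farther away, and their attraction decays faster. The following result is proved in Appendix A.

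**Proposition 1 (pinning).** *Let $R\ge R_0$, $\sigma^2\ge2$ and $\gamma\in[0,1]$. For every decoy $v$ and every tangent vector $h$ at $v$,*

$$\operatorname{Hess}\Psi_\omega(v)[h,h]\ \ge\ c_0\,Q\,\big(b^2|h_u|^2+|h^\perp|^2\big),$$

*where $c_0>0$ is a numerical constant.*

### 3.3 Three regimes of the dynamics

Call a configuration a *$\delta$-cube* if $\rho=\sum_{v\in\mathcal V}p_v\delta_{x_v}$ with $|x_v-v|\le\delta$ and $|2^np_v-1|\le\delta$ for all $v$. In a $\delta$-cube the components have merged into one cluster per decoy.

At high temperature, all the components are drawn to such a configuration, including those that start near a main mode (Appendix B).

**Proposition 2 (high temperature).** *Let $r_0\le r_*$ and $\delta>0$, and allow $c,C,R_0$ to depend on $\delta$. For $R\ge R_0$, with probability at least $1-Ce^{-cK}$, the flow with $(r,\gamma)$ frozen at $(r_0,1)$ has a $\delta$-cube as an accumulation point.*

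During cooling, a new mode could be reached if a cluster split. Pinning prevents this (Appendix C).

**Proposition 3 (cooling).** *There are $\delta,c_1>0$, independent of $R$ and $K$, such that the following holds for $R\ge R_0$ and every schedule. Let $\bar{\mathbf x}$ be a solution that is a $\delta$-cube at time $s$. For all $t\ge s$, each cluster stays within $1/(8n)$ of its decoy. Moreover, the least eigenvalue $\Lambda$ of $\mathcal H$ along $\bar{\mathbf x}$ satisfies*

$$\int_s^t\Lambda\ \ge\ -1+\int_s^t\Big(c_1Q\,\mathbf 1_{\sigma^2\ge2}-e^{-c_1R^2}\mathbf 1_{\sigma^2<2}\Big).$$

At low temperature, the entropic repulsion is too weak to move a component out of its cell (Appendix D).

**Proposition 4 (low temperature).** *Let $0<\xi\le1/n$, $R\ge R_0(\xi)$ and $K\le e^{cR^2}$. Suppose that $\sigma^2\le2$ from time $s$ on. A component that sits on $a$ at time $s$ does so forever. A component in $\mathcal C_a(\xi)$ at time $s$ sits on $a$ from time $s+2\log(16n)$ on.*

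### 3.4 Mode collapse probability

*Proof of Theorem 1.* Choose $\xi$ so that each $\mathcal C_a(\xi)$ has probability at least ${\rm vol}_a-\varepsilon/2$. Apply Hoeffding's inequality to the initial means, and then Proposition 4.

For the last claim, $\mathcal C_{\pm e_*}(0)$ contains $\{|u|<\ell,\ \pm y>0\}$. Markov's inequality gives $\mathbb P(|u|\ge\ell)\le n/(d\ell^2)$. ∎

*Proof of Theorem 2.* Take $\delta$ from Proposition 3. Work on the event of Proposition 2, and let $\mathbf x^*$ be the $\delta$-cube it provides.

Let $\mathbf x,\bar{\mathbf x}$ be two solutions under the same schedule, and put $\Delta=|\mathbf x-\bar{\mathbf x}|$. Taylor expansion of the gradient gives

$$\dot\Delta\le(-\Lambda+L\Delta)\Delta,$$

with $\Lambda$ evaluated at $\bar{\mathbf x}$. The constant $L=L(K,R)$ is uniform over $(r,\gamma)\in[r_0,R]\times[0,1]$. Choose $\epsilon>0$ such that

$$3\epsilon\le\frac1{8n},\qquad 3L\epsilon\le\min\Big(e^{-c_1R^2},\ \frac{c_1}2\min_{r_0\le r\le R}Q\Big).$$

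Choose a time $s$ at which the frozen flow is within $\epsilon/2$ of $\mathbf x^*$. If $\tau\ge2s$ and $\beta(\tau)\le(1+1/\tau)\beta_0$, then $(r,\gamma)=(r_0,1)+O(1/\tau)$ on $[0,s]$. By Grönwall's lemma, we can fix $\tau>\max(1,2s)$ so that $|\mathbf x(s)-\mathbf x^*|\le\epsilon$ for all such schedules.

Start $\bar{\mathbf x}$ from $\mathbf x^*$ at time $s$. As long as $\Delta\le3\epsilon$, Proposition 3 gives

$$\Delta(t)\le\epsilon\exp\Big(1-\frac{c_1}2\int_s^tQ\,\mathbf 1_{\sigma^2\ge2}+2e^{-c_1R^2}\int_s^t\mathbf 1_{\sigma^2<2}\Big). \tag{3.3}$$

So, while the exponent is at most one, $\Delta<3\epsilon$ and every component sits on a decoy. This is the case as long as $\sigma^2\ge2$. Proposition 4 then proves part 2.

For part 1, note that $\sigma^2>2$ before $t_2$, so we may assume $t_2<t\le t_2+e^{cR^2}t_1$. For large $R_0$ we have $2s\le\tau\le t_1\le t_2$. On $[s,t_1)$ we have $r\in[r_0,\sqrt2r_0]$. The first integral in (3.3) is therefore at least a constant times $t_1$. The second is at most $e^{cR^2}t_1$. With $c\le c_1/2$ and $R_0$ large, the exponent stays below one. ∎

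## 4 Conclusion

Slow annealing can turn a problem that plain VI handles into one on which the student misses almost all the mass. Adding components does not help. The hot phase brings the student close to its global optimum, which lies on the decoys, and pinning then keeps it there. Starting hot and cooling slowly is therefore not a safe rule for general targets, and an unannealed run can reveal modes that an annealed run has lost.

The result has limits. We have not computed $n$ or bounded $\tau$. Our constants depend on $d$, so we make no claim about the limit $d\to\infty$ at fixed $K$. The stability transverse to the cube uses the spherical constraint, and we do not treat unconstrained means, trainable weights or normalizing flows. Since the pinning term vanishes under slow annealing by Gaussian convolution, it would be interesting to know when that path avoids collapse.

## Appendix

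We first collect four elementary bounds. Below, $c_0$ and $C_0$ denote numerical constants, independent even of $n$ and $d$.

The $m$-th derivative of $\Phi_{\rho,J}$ is $J^{m-1}$ times the expected $m$-th cumulant of the *tilted measure*, proportional to $e^{Ja\cdot(x+Z/r)}\rho(da)$. Hence

$$\|\nabla^mG_\rho\|\le C_0r^{2m-2},\qquad 1\le m\le4. \tag{E1}$$

Gaussian integration by parts and Cauchy–Schwarz give, for bounded $F$,

$$\|\nabla_x^m\,\mathbb EF(rx+Z)\|\le C_0r^m\big(\mathbb E|F(rx+Z)|^2\big)^{1/2},\qquad 0\le m\le4. \tag{E2}$$

Let $H_\infty(x)=\mathbb E\max_a[a\cdot(x+Z/r)-\ell_a]$, which is even in $y$ and independent of $z$. The integrands of $H$ and $H_\infty$ differ by at most $C/R^2$, so

$$\|\nabla^m(H-H_\infty)\|\le Cr^m/R^2,\qquad 0\le m\le4. \tag{E3}$$

Likewise $\Phi_{\omega,R^2}$ converges with its derivatives as $R\to\infty$ at fixed $r$. Bounds that are uniform in $R$ therefore hold at $R=\infty$ too.

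Finally, let $x\in\mathcal C_a(\xi)$ with $\xi>0$. The tilt of $\nu$ gives each $a'\ne a$ a mass of at most $\min(1,Ce^{-R^2(\xi-2|Z|/r)})$. Since $R\ge r$, (E2) yields

$$\|\nabla^m(\nabla H-a)(x)\|\le Ce^{-cr^2},\qquad 0\le m\le3, \tag{E4}$$

with constants depending on $\xi$.

## A The pinning estimate

**Lemma 1.** *We have $\partial_{u_j}\Psi^0=-A(ru_j)u_j$ for a smooth even function $A$, and $\Psi^0$ does not depend on $x^\perp$. If $\sigma^2\ge2$ and $R\ge2\sqrt n$, then for $s>0$,*

$$\min\Big(A(s),-\frac{A'(s)}s\Big)\ge c_0\,\frac b{1+b^2}\,e^{-s^2/2}.$$

*Proof.* Put $s=ru_j$ and $X=s+Z_j$. Since $\omega$ is a product measure,

$$-\partial_{u_j}\Psi^0=n^{-1/2}\,\mathbb E\big[\tanh(b\sigma^2X)-\gamma\tanh(bX)\big].$$

Write each hyperbolic tangent as an integral of $X\operatorname{sech}^2(\alpha X)$ over $\alpha$. Then write $\operatorname{sech}^2(\alpha X)=\int_{|X|}^\infty m_\alpha(t)\,dt$, where $m_\alpha(t)=2\alpha\operatorname{sech}^2(\alpha t)\tanh(\alpha t)$. This gives the exact formula

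$$A(s)=b\int_0^{b\sigma^2}(1-\gamma\mathbf 1_{\alpha<b})\int_0^\infty B_t(s)\,m_\alpha(t)\,dt\,d\alpha,\qquad B_t(s)=\frac1s\int_{-t}^tw\,\phi(w-s)\,dw.$$

Direct computation shows that

$$B_t(s)=2\phi(s)\int_0^te^{-w^2/2}\,\frac{w\sinh(sw)}s\,dw,\qquad -B_t'(s)=2\phi(s)e^{-t^2/2}\,\frac{st\cosh(st)-\sinh(st)}{s^2}.$$

Both $B_t(s)$ and $-B_t'(s)/s$ are therefore at least $\frac23\phi(s)t^3e^{-t^2/2}$.

By rescaling, $\int_0^\infty t^3e^{-t^2/2}m_\alpha(t)\,dt\ge c_0\alpha^{-3}$ for $\alpha\ge1$. The hypotheses give $b\sigma^2\ge2\max(1,b)$. Keeping only $\alpha$ between $\max(1,b)$ and $2\max(1,b)$ proves the bound. ∎

**Lemma 2.** *Let $R\ge R_0$ and $r\le R$. Suppose that $x\in\mathcal V$, or that $|x|\le1$ and $r\le1$. Then*

$$\|\nabla^{m+1}W(x)\|\le C_0r^me^{-(n+r^2)/128},\qquad 0\le m\le3.$$

*Proof.* Put $\zeta=rx+Z$, and let $P(\zeta)$ be the mass that the tilt of $\nu$ gives to the main modes. Then $\nabla W=\mathbb EF(\zeta)$ with $|F|\le2P$. Moreover,

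$$P\le2^n\eta^{-1}e^{-R^2M/r},\qquad M=n^{-1/2}\sum_{j\le n}|\zeta_j|-|\zeta_y|.$$

Let $N=\sqrt{n+r^2}$. In the first case, $\mathbb EM\ge\sqrt n\max(b,0.79)-0.8$. In the second, $\mathbb EM\ge0.79\sqrt n-2$. Since $n>64$, both bounds are at least $N/2$. The function $M$ is $\sqrt2$-Lipschitz, so Gaussian concentration gives $\mathbb P(M\le N/4)\le e^{-N^2/64}$.

On the complementary event, $M\ge r/4$. Then, for $R\ge R_0$,

$$P\le2^n\eta_0^{-1}e^{-(1/4-1/10)R^2}\le e^{-N^2/64}.$$

Thus $\mathbb EP^2\le2e^{-N^2/64}$, and (E2) concludes. ∎

*Proof of Proposition 1.* At a decoy $v$, Lemma 1 gives

$$\operatorname{Hess}\Psi^0(v)[h,h]=-bA'(b)\,|h_u|^2+A(b)\,|h^\perp|^2\ge c_0Q\big(b^2|h_u|^2+|h^\perp|^2\big). \tag{A.1}$$

We show that subtracting $W$ costs at most half of this lower bound when $n$ is large.

**Case $r\ge1$.** Here $b^2\ge1/n$, so the lower bound is at least $c_0Q|h|^2/n$. By Lemma 2,

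$$\frac{\|\operatorname{Hess}W(v)\|}{Q/n}\le C_0n^{3/2}(1+b^2)\,e^{b^2/2-n(1+b^2)/128}.$$

This tends to zero as $n\to\infty$, uniformly in $b$.

**Case $r\le1$.** Here $Q\ge b/4$. The function $W$ is invariant under signed permutations of $u$. Averaging over those that fix $v$ shows that $\operatorname{Hess}W(v)$ has no term mixing $h_u$ and $h^\perp$.

Since $\nabla_uW(0)=0$, the $h^\perp$ block has norm at most $2\sup_{|x|\le1}\|\nabla^2W\|\le C_0re^{-n/128}$.

By symmetry, the cubic Taylor polynomial of $W(u,0,0)$ at the origin is a function of $|u|^2$, so it is constant on the sphere. The $h_u$ block therefore has norm at most $C_0\sup_{|x|\le1}\|\nabla^4W\|\le C_0r^3e^{-n/128}$.

As $r=b\sqrt n$, both blocks are negligible against (A.1) for large $n$. ∎

## B The high-temperature phase

Throughout this section, $r=r_0\le r_*$ and $\gamma=1$. Call a function or a measure *symmetric* if it is invariant under signed permutations of $u$ and under $x^\perp\mapsto-x^\perp$.

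### B.1 Symmetric potentials

**Lemma 3.** *Let $R=\infty$, let $\rho$ be symmetric, and write $\partial_{u_j}\Psi_\rho=-g_j(x)u_j$. If $n$ is large and $r_*$ is small, there are $c_2,c_3>0$, independent of $\rho$, such that on the sphere*

$$g_j\ge2c_2,\qquad |x^\perp\cdot\nabla\Psi_\rho|\le c_2|x^\perp|^2,\qquad g_k-g_j\ge c_3(u_j^2-u_k^2)\ \text{ whenever }u_j^2\ge u_k^2.$$

*Proof.* Write $\Psi_\rho=\Psi^0+U$, where $U=G_\rho-G_\omega-W$ is symmetric. By (E1) and Lemma 2, on the unit ball,

$$\|\nabla^2U\|\le\epsilon b,\qquad\|\nabla^4U\|\le\epsilon br^2,\qquad \epsilon=C_0\sqrt n\,(r+e^{-n/128}).$$

We make $\epsilon$ as small as needed by choosing first $n$ and then $r_*\le1$.

By Lemma 1, $A(s)\ge c_0b$ and $-A'(s)\ge c_0bs$ on $[0,1]$. Evenness gives $|\partial_{u_j}U|\le\epsilon b|u_j|$ and $|x^\perp\cdot\nabla U|\le\epsilon b|x^\perp|^2$. Since $g_j=A(ru_j)-\partial_{u_j}U/u_j$, the first two claims follow.

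For the third, write $(u_j,u_k)=t(\cos\vartheta,\sin\vartheta)$ with the other coordinates fixed. In this plane the cubic Taylor polynomial of $U$ is radial, so $|\partial_\vartheta^2U|\le C_0\epsilon br^2t^4$. By symmetry, $\partial_\vartheta U$ vanishes at the multiples of $\pi/4$. Hence

$$|u_j\partial_{u_k}U-u_k\partial_{u_j}U|=|\partial_\vartheta U|\le C_0\epsilon br^2t^4|\sin4\vartheta|=4C_0\epsilon br^2\,|u_ju_k(u_j^2-u_k^2)|.$$

Divide by $|u_ju_k|$ and compare with $A(ru_k)-A(ru_j)\ge\frac12c_0br^2(u_j^2-u_k^2)$. The case $u_ju_k=0$ follows by continuity. ∎

### B.2 Avoiding saddles

The next lemma does not assume that trajectories converge.

**Lemma 4.** *Let $f$ be smooth on a compact submanifold $\mathcal M$ of Euclidean space, and let $\theta<0$. Let $\mathcal K$ be a compact set of critical points, at each of which the Hessian has an eigenvalue below $\theta$ and none equal to $\theta$. Then the initial conditions whose gradient-flow trajectory accumulates only on $\mathcal K$ form a null set.*

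*Proof.* Extend the Hessian $\mathcal H(x)$ by zero on the normal space. Near $\mathcal K$, the matrix $\theta-\mathcal H(x)$ is uniformly invertible. For small $\epsilon$, let $\mathcal B$ be the closed set of points whose forward trajectory stays within $\epsilon$ of $\mathcal K$ and has speed at most $|\theta|\epsilon/5$.

Every trajectory in the statement enters $\mathcal B$ at some integer time. The flow maps are diffeomorphisms, so it suffices to show that $\mathcal B$ is null.

Take two trajectories $x,x'$ in $\mathcal B$. Put $h=x'-x$ and $\Theta=\langle h,(\theta-\mathcal H(x))h\rangle$. While $|h|\le\epsilon$, we have $\dot h=-\mathcal H(x)h+O(\epsilon|h|)$ and $\frac d{dt}\mathcal H(x)=O(\epsilon)$. For small $\epsilon$ this gives

$$\dot\Theta=2|(\theta-\mathcal H)h|^2+2|\theta|\Theta+O(\epsilon|h|^2)\ge2|\theta|\Theta,\qquad \langle h,\dot h\rangle\ge\Theta+\tfrac12|\theta||h|^2.$$

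Suppose that initially $|h|<\epsilon$ and $\Theta>0$. Then $\Theta$ stays positive and $|h|$ grows until it equals $\epsilon$. At that time $|\dot h|\ge|\theta|\epsilon/2$, which contradicts the bound on the speeds.

So, near each of its points $x$, the set $\mathcal B$ avoids the open cone $\{\Theta>0\}$. This cone contains a tangent eigenvector of $\mathcal H(x)$. Hence $\mathcal B$ has no density point, and it is null by Lebesgue's density theorem. ∎

### B.3 Proof of Proposition 2

Let $\Psi_*$ and $\mathcal F_*$ denote $\Psi_\omega$ and $\mathcal F$ at $R=\infty$.

**Critical points of $\Psi_*$.** At a critical point, $\nabla\Psi_*=-\lambda x$ for some $\lambda$. If $u_k=0$, the Hessian in the direction $u_k$ equals $\lambda-g_k$. Lemma 3 leaves two cases.

- Suppose $u\ne0$. Then $\lambda=g_j\ge2c_2$ whenever $u_j\ne0$. This forces $x^\perp=0$, and all nonzero $|u_j|$ are equal. If some $u_k$ vanishes, then $\lambda-g_k<0$. Otherwise $x$ is a decoy, and the Hessian is positive definite by Proposition 1.
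- Suppose $u=0$. Then $\lambda\le c_2$, so $\lambda-g_1<0$. On $\{u=0\}$, $\Psi_*$ is a constant minus $H_\infty$, which is an even, strictly convex function of $y$. Hence $y=0$ or $x=\pm e_*$.

Up to orthogonal transformations of $z$, there are finitely many critical points. Their Hessian eigenvalues therefore form a finite set $\Sigma$. Fix $\theta<0$ with $\Sigma\cap[2\theta,0)=\emptyset$.

The minimizers of $\Psi_*$ are exactly the decoys. By (3.1) and the injectivity of Gaussian convolution, $\omega$ is the unique minimizer of $\mathcal F_*$.

**Critical configurations near $\omega$.** We claim that there is a closed weak neighbourhood $\mathcal U$ of $\omega$ with the following property for $R\ge R_0$ and all $K$. Every critical configuration with $\rho\in\mathcal U$ either is a $\delta$-cube or has an eigenvalue of $\mathcal H$ below $\theta$. In both cases $\theta$ is not an eigenvalue.

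Let $o(1)$ refer to $\rho\to\omega$ and $R\to\infty$, uniformly in $K$. We have $\Psi_\rho\to\Psi_*$ in $C^2$, so each $x_i$ is within $o(1)$ of a critical point of $\Psi_*$. Let $S$ be the set of indices for which this point is not a decoy. Weak convergence gives $|S|/K=o(1)$.

Since $q_\rho(\zeta)\ge\phi(\zeta)e^{-|\zeta|-1/2}$, each block of $\mathcal I$ in (3.2) has norm at most $C/K$. Setting to zero the rows and columns of $\mathcal I$ indexed by $S$ changes it by at most $C\sqrt{|S|/K}=o(1)$ in Frobenius norm.

After this change, $\mathcal H$ is the direct sum of a positive definite matrix and the blocks $\operatorname{Hess}\Psi_\rho(x_i)$ for $i\in S$. By Weyl's inequality, each eigenvalue of $\mathcal H$ is at least $-o(1)$ or at most $2\theta+o(1)$. The second kind occurs if $S\ne\emptyset$.

If $S=\emptyset$, the configuration is a $\delta$-cube, because $\Psi_\rho$ has only one critical point near each decoy. This proves the claim.

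**The mean-field flow.** The field $-\operatorname{grad}\Psi_\rho(x)$ is Lipschitz in $x$, and in $\rho$ for the Wasserstein distance $W_1$. Indeed, the mean of the tilted measure is a ratio of integrals of smooth functions against $\rho$. Its denominator is at least $e^{-|\zeta|}$, where $\zeta=rx+Z$.

For such fields the mean-field equation has a unique solution. On bounded time intervals, the solution depends in a Lipschitz way on the initial measure and on uniform perturbations of the field (Dobrushin, 1979).

Let $\rho_t^\infty$ be the solution at $R=\infty$ started from the uniform measure. By uniqueness it is symmetric. Its characteristics therefore preserve the signs of the $u_j$ and the order of the $|u_j|$. Along a characteristic with all $u_j\ne0$, Lemma 3 gives

$$\frac d{dt}\frac{|x^\perp|}{|u_j|}\le-c_2\frac{|x^\perp|}{|u_j|},\qquad \frac d{dt}\log\frac{u_j^2}{u_k^2}\le-2c_3(u_j^2-u_k^2)\quad\text{for }u_j^2\ge u_k^2.$$

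The first inequality gives $x^\perp\to0$, so eventually $\max_ju_j^2\ge1/(2n)$. The second, applied to the largest and smallest coordinates, shows that their ratio tends to one. Almost every characteristic thus converges to the decoy with its own sign pattern, and $\rho^\infty_t\to\omega$.

**The finite system.** The functional $\mathcal F_*$ is weakly continuous on a compact space, and $\omega$ is its unique minimizer. So there is $\epsilon>0$ such that $\mathcal F_*(\rho)\le\mathcal F_*(\omega)+3\epsilon$ implies $\rho\in\mathcal U$. Fix $T$ with $\mathcal F_*(\rho_T^\infty)\le\mathcal F_*(\omega)+\epsilon$. By (E3), the empirical measure $\rho_t$ satisfies

$$W_1(\rho_T,\rho^\infty_T)\le C\big(W_1(\rho_0,\rho_0^\infty)+R^{-2}\big).$$

Hoeffding's inequality, applied to a fine finite partition of the sphere, makes $W_1(\rho_0,\rho_0^\infty)$ smaller than any fixed constant with probability $1-Ce^{-cK}$. With this probability, $\mathcal F_*(\rho_T)\le\mathcal F_*(\omega)+2\epsilon$ for $R\ge R_0$.

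The energy $\mathcal F$ decreases along the flow, and $|\mathcal F-\mathcal F_*|\le C/R^2$. Hence $\rho_t\in\mathcal U$ for all $t\ge T$.

All accumulation points are then critical configurations with $\rho\in\mathcal U$. Suppose that none is a $\delta$-cube. They then lie in the compact set of such configurations whose least eigenvalue is at most $\theta$. By the claim above and Lemma 4, this has probability zero. ∎

## C Stability during cooling

We prove Proposition 3. Coinciding components move together, so along $\bar{\mathbf x}$ we have $\rho=\sum_vp_v\delta_{x_v}$ with constant weights. Write $V_v=-\operatorname{grad}\Psi_\rho(x_v)$ for the velocities. All estimates below are uniform over $r_0\le r\le R$ and $0\le\gamma\le1$.

**Regularity.** Suppose that $|x_v-v|\le1/(4n)$ and $|2^np_v-1|\le1/2$ for all $v$. Fix $v$, and let $P_{v'}\propto p_{v'}e^{rx_{v'}\cdot(rx_v+Z)}$ be the tilted weights. Then

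$$\nabla G_\rho(x_v)-x_v=\mathbb E\sum_{v'}P_{v'}(x_{v'}-x_v),\qquad \nabla^2G_\rho(x_v)=\frac{r^2}2\,\mathbb E\sum_{v',v''}P_{v'}P_{v''}(x_{v'}-x_{v''})^{\otimes2}. \tag{C.1}$$

Every nonzero term contains a factor $P_{v'}$ with $v'\ne v$, which is at most $\min(1,3e^{-cr^2+2r|Z|})$. Its derivatives of order $m\le2$ in the positions and weights are at most $C(1+r^2+r|Z|)^mP_{v'}$.

Both expressions in (C.1) are therefore $O(e^{-cr^2})$ in $C^2$. Together with (E4), this gives

$$V_v=(I-x_vx_v^\top)v+O(e^{-cr^2}),\qquad \operatorname{Hess}\Psi_\rho(x_v)=(v\cdot x_v-\gamma)I+O(e^{-cr^2}), \tag{C.2}$$

with errors measured in $C^2$ as functions of the positions and weights.

**Unequal weights.** Now put $x_v=v$ for all $v$. For uniform weights the tilted measure is a product. Since $b\ge r_0/\sqrt n$, a union bound gives

$$\mathbb E\sum_{v'\ne v}P_{v'}\le\frac n2\,\mathbb E\big[1-\tanh(b(b+Z_1))\big]=\frac n2\,\phi(b)\int_{\mathbb R} e^{-t^2/2}\operatorname{sech}(bt)\,dt\le CQ.$$

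Passing to weights with $|2^np_v-1|\le\delta$ multiplies each $P_{v'}$ by $1+O(\delta)$. By (C.1), this changes $\nabla G_\rho(v)$ by $O(\delta Q)$. It changes $\nabla^2G_\rho(v)$ by $O(\delta b^2Q)$, in the $u$ block only. For small $\delta$, Proposition 1 and (C.2) respectively give

$$\operatorname{Hess}\Psi_\rho(v)\succeq cQ\,I\ \text{ if }\sigma^2\ge2,\qquad \operatorname{Hess}\Psi_\rho(v)\succeq-Ce^{-cR^2}I\ \text{ if }\sigma^2<2. \tag{C.3}$$

For uniform weights, symmetry leaves only the velocity $V_v=\partial_yH(v)\,e_*=\partial_yW(v)\,e_*$. Its norm is at most $Cr/R^2$ by (E3), because $H_\infty$ is even in $y$. By Lemma 2, it is also at most $Ce^{-r^2/128}$, which is $o(Q)$ as $r\to\infty$ since $n>64$. So it is at most $\delta Q$ on all of $[r_0,R]$ once $R\ge R_0(\delta)$. For the perturbed weights we conclude that

$$|V_v|\le C\delta Q\qquad\text{at the exact cube}. \tag{C.4}$$

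**Tracking.** At the exact cube with uniform weights, the linearized velocity satisfies $\langle h,DV\,h\rangle\le-c|h|^2$ for tangent $h$. For $r$ above a large constant, this follows from (C.2). For smaller $r$, we have $\sigma^2\ge2$ once $R_0$ is large. The bound then follows from Proposition 1 and (3.2) with $K=2^n$.

Let $Y^2=\sum_v|x_v-v|^2$. Expanding $V$ around the cube, and using (C.2) and (C.4), we get

$$\dot Y\le-(c-C\delta-CY)\,Y+C\delta Q.$$

Initially $Y\le C\delta$, and $Q\le1$ at all times. For small $\delta$, it follows that $Y\le C\delta\le1/(8n)$ forever. Integrating the inequality then gives

$$\int_s^tY\le C\delta+C\delta\int_s^tQ. \tag{C.5}$$

**The least eigenvalue.** By (C.2), moving the clusters off the cube changes the least eigenvalue of each Hessian in (C.3) by at most $CY$. By (3.2),

$$\Lambda\ge cQ\,\mathbf 1_{\sigma^2\ge2}-Ce^{-cR^2}\mathbf 1_{\sigma^2<2}-CY.$$

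Integrate and use (C.5), noting that $Q\le e^{-R^2/(4n)}$ when $\sigma^2<2$. Choosing $\delta$ small, then $c_1$ small and $R_0$ large, proves the proposition. ∎

## D The low-temperature regime

We prove Proposition 4.

**Entropy term.** Every configuration satisfies

$$|\nabla G_\rho(x_i)-x_i|\le\frac{\sqrt{2\log K}}r. \tag{D.1}$$

To see this, draw a uniform index $I$ and set $\zeta=rx_I+Z$. Draw $I'$ afresh from the conditional law of $I$ given $\zeta$. Then $Z'=\zeta-rx_{I'}$ is standard Gaussian, and

$$r\big(\nabla G_\rho(x_i)-x_i\big)=r\,\mathbb E[x_{I'}-x_I\mid I=i]=-\mathbb E[Z'\mid I=i].$$

Let $m$ be this last conditional mean. Jensen's inequality gives $e^{|m|^2}\le\mathbb E[e^{m\cdot Z'}\mid I=i]\le Ke^{|m|^2/2}$, which proves (D.1).

**Invariance of the cells.** When $\sigma^2\le2$, we have $r\ge R/\sqrt2$. Take $c\le(64n)^{-2}$ and $R_0(\xi)$ large. By (D.1) and (E4), a component at $x\in\mathcal C_a(\xi)$ obeys

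$$\dot x=(I-xx^\top)(a+\chi),\qquad|\chi|\le\frac1{16n}.$$

At a boundary point with $\Gamma_{aa'}(x)=\xi$,

$$\frac d{dt}\Gamma_{aa'}(x)\ge1-a\cdot a'-|\ell_a-\ell_{a'}|-\xi-\frac1{8n}>0.$$

Indeed, $1-a\cdot a'-|\ell_a-\ell_{a'}|\ge2/n$ for all distinct modes. The component therefore cannot leave its cell.

**Attraction to the mode.** Inside the cell, comparison with the mode $-a$ gives $a\cdot x>0$. Hence $1-(a\cdot x)^2\ge\frac12|x-a|^2$, and

$$\frac d{dt}|x-a|\le-\frac12|x-a|+\frac1{16n}.$$

The ball of radius $1/(4n)$ around $a$ is thus invariant, and it is reached within time $2\log(16n)$. ∎
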